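# Almost Optimal Block Smoothing for Non-smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate and doubly stochastic methods handle a non-smooth loss by replacing it with an approximation that is smooth along each block of variables. We determine how small the block-smoothness constant of such an approximation can be. For convex functions on $\mathbb R^d$ with subgradients in a set $K$, and for $B$ blocks of equal size, the best product of error and block-smoothness constant is
$$\frac{\operatorname{diam}(K)^2}{B}+\sup_{r>0}r^2\ln N_\infty(K,r)$$
up to a factor $d^{o(1)}$. Here $N_\infty$ is the covering number in the maximum norm. A random partition attains this value, and no partition does better. This extends random paving from matrices to convex functions, although a fixed smooth convex function cannot in general be paved. Moreau, softmax and Gaussian smoothing can all miss the optimum by polynomial factors.

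## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+P(x),\tag{1}$$
in which the $f_i$ are convex and Lipschitz, the variables form $B$ blocks of size $\Omega=d/B$, and $P$ is convex and separable across coordinates.

Fast methods for (1) first smooth the $f_i$. Shen, Qian, Mu and Zhang [1] observed that a doubly stochastic solver needs two constants from this step: the smoothness constant $L$ and the block-smoothness constant $L_B$. They added $L_B$ to the reductions of Allen-Zhu and Hazan [2] and bounded it for linear predictors $f_i(x)=\phi_i(a_i^\top x)$. This suggests a question: *for a general loss, what is the smallest $L_B$ compatible with error $\epsilon$, and how does it depend on the number of blocks?*

There are two evident obstacles. An $L_B$-block-smooth function is $L_B$-smooth along each coordinate, and it is $BL_B$-smooth in every direction. For quadratics, paving theorems say that these are essentially the only obstacles. For other smooth convex functions this is false, because the Hessian can align with any given block at some point (Proposition 1). We show that it becomes true again when the smoothing is chosen after the partition.

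**Table 1.** The product $\epsilon L_B$ for the maximum of $N$ distinct linear functions with slopes in $\{\pm1\}^d$. The slopes have diameter $G$.

| Smoothing | General bound | Example of Section 5.2 |
|---|---|---|
| Moreau envelope, best metric | $O(G^2)$ | $\Theta(d)$ |
| Softmax | $O(\Omega\ln N)$ | $\Theta(d)$ |
| **This paper** | $d^{o(1)}(G^2/B+\ln N)$ | $d^{1/2+o(1)}$ |
| Lower bound for every partition | $d^{-o(1)}(G^2/B+\ln N)$ | $d^{1/2-o(1)}$ |

Our contributions are the following.

1. We prove a paving theorem for convex functions: for a random partition, the two obstacles determine the best block smoothing up to a subpolynomial factor.
2. We deduce the formula in the abstract and extend the smoothing reduction of [1] to arbitrary Lipschitz convex components.
3. We show that the standard smoothings can be polynomially worse.

These are approximation results. Our smoothing is defined by a dynamic program, and we do not claim that it can be evaluated efficiently.

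## 2 Preliminary

### 2.1 Notation & Assumptions

Let $d\ge2$, and let $K\subset\mathbb R^d$ be compact and convex, with Euclidean diameter $G>0$. Its support function is $\sigma_K(x)=\max_{a\in K}\langle a,x\rangle$. Adding a linear function affects nothing below, so we assume $0\in K$.

Let $N_\infty(K,r)$ be the least number of $\ell_\infty$-balls of radius $r$, centered in $K$, that cover $K$. Put
$$\mathcal E(K)=\sup_{r>0}r^2\ln N_\infty(K,r).$$

**Definition 1.** A finite convex function $g$ is *$L_B$-block-smooth* for a partition $\mathcal P$ of the coordinates if
$$g(x+v)+g(x-v)-2g(x)\le L_B\|v\|^2$$
for all $x$ and all $v$ supported in one block. For singleton blocks we say *coordinate-smooth*.

Such a function has partial derivatives and, being convex, is differentiable. The definition is equivalent to the usual bound $g(x+v)\le g(x)+\langle\nabla g(x),v\rangle+\frac{L_B}2\|v\|^2$ for the same $v$.

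**Definition 2.** An *$\epsilon$-smoothing* is a convex $g$ with $\sigma_K\le g\le\sigma_K+\epsilon$. The *smoothing constant* $S(\mathcal P)$ is the infimum of $\epsilon L_B$ over all $\epsilon$-smoothings that are $L_B$-block-smooth for $\mathcal P$. We write $S_1$ for its value on singleton blocks.

Replacing $g$ by $tg(\cdot/t)$ multiplies $\epsilon$ by $t$ and divides $L_B$ by $t$, so only the product matters. Write $(f\square g)(x)=\inf_y\{f(y)+g(x-y)\}$. Part (b) below shows that $\sigma_K$ is the hardest function with subgradients in $K$.

**Lemma 1.**

(a) If each block of $\mathcal Q$ meets at most $m$ blocks of $\mathcal P$, then $L_B$-block-smoothness for $\mathcal P$ implies $mL_B$-block-smoothness for $\mathcal Q$. In particular, $S(\mathcal Q)\le mS(\mathcal P)$.

(b) Every $\epsilon$-smoothing $g$ has its subgradients in $K$. If $f$ is convex with subgradients in $K$, then $f\le f\square g\le f+\epsilon$, and $f\square g$ inherits every block-smoothness bound of $f$ and of $g$.

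(c) For the partition with one block, $G^2/8\le S\le G^2/2$.

(d) If $g$ is $L_1$-coordinate-smooth and $\xi$ has independent centered coordinates, then $0\le\mathbb Eg(x+\xi)-g(x)\le\frac{L_1}2\mathbb E\|\xi\|^2$.

*Proof.* (a) Split $v=v_1+\dots+v_m$ along $\mathcal P$ and use $g(x\pm v)\le\frac1m\sum_ig(x\pm mv_i)$.

(b) A subgradient $a$ of $g$ satisfies $\langle a,\cdot\rangle\le\sigma_K+\text{const}$, so $a\in K$. Since $f(x)\le f(y)+\sigma_K(x-y)$, we have $f\square\sigma_K=f$, which gives the error bound. For smoothness, add the two inequalities $(f\square g)(x\pm v)\le f(y)+g(x-y\pm v)$ and minimize over $y$. The roles of $f$ and $g$ can be exchanged.

(c) The function $\max_{a\in K}\{\langle a,x\rangle-\|a\|^2/2\}+G^2/2$ gives the upper bound. Definition 1 at $x=0$, with $v$ parallel to a diameter, gives $G\|v\|-2\epsilon\le L_B\|v\|^2$. Optimize over $\|v\|$.

(d) Add the coordinates of $\xi$ one at a time. ∎

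### 2.2 Smoothing for Coordinate Methods

The standard smoothings use a prox-function [3], an infimal convolution [4], or random perturbations [5]. Fercoq and Richtárik [6] and Chorobura and Necoara [7] analyze coordinate methods on smoothed objectives, taking the smoothing as given. Samakhoana and Grimmer [8] characterize the optimal Euclidean smoothings of sublinear functions, which is the case $B=1$.

The link between smooth approximation and martingale inequalities goes back to Pisier [9]. Srebro, Sridharan and Tewari [10] developed it for mirror descent. Lemma 2 is a version of this link. Our main task is to evaluate the resulting martingale constant for a block partition.

### 2.3 Paving

Let $H\succeq0$ have norm $L$ and diagonal entries at most $L_1$. The diagonal blocks of a random partition have norm $O(L/B+L_1\log d)$. Results of this type originate with Bourgain and Tzafriri [11]. Marcus, Spielman and Srivastava [12] remove the logarithm for a suitable partition. These theorems concern one matrix, whereas we must control the Hessian at every point.

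We use two published inequalities.

**Marton's inequality** [13]. Let $Q$ be a law on a product of $s$ finite sets, and let $Q'$ be a product law. They admit a coupling in which the expected number of differing positions is at most $\sqrt{s\,\mathrm{KL}(Q\|Q')/2}$.

**Matrix Chernoff bound** [14, Theorem 5.1.1]. Independent positive semidefinite $m\times m$ matrices $M_i$ of norm at most $\beta$ satisfy $\mathbb E\|\sum_iM_i\|\le2\|\sum_i\mathbb EM_i\|+\beta\ln m$.

### 2.4 Reduction

As in [1, 2], a solver has the *HOOD property* with cost $\mathbf{Time}(L,L_B,\mu)$ if, at that cost, it divides the expected optimality gap by four. This must hold whenever the components are $L$-smooth and $L_B$-block-smooth and $P$ is $\mu$-strongly convex.

## 3 Methodology

**Walks.** Fix a power of two $T$ with $d^6\le T<2d^6$. A *walk* for $\mathcal P$ is a sum $X=\sum_{t=1}^T\eta_tx_t$, where the $\eta_t$ are independent uniform signs. Each step $x_t$ is a function of $\eta_1,\dots,\eta_{t-1}$ and is supported in one block. Shorter walks are padded with zero steps. The *energy* of $X$ is $\sum_t\|x_t\|^2$. Define
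$$R(\mathcal P)=\sup\{\mathbb E\sigma_K(X):\ X\text{ always has energy at most }1\}.$$

**Construction.** Let $\lambda=\sqrt2R(\mathcal P)$ and $u_0=\sigma_K$. Set
$$u_{t+1}(x)=\max_v\Big\{\tfrac12u_t(x+v)+\tfrac12u_t(x-v)-\lambda\|v\|^2\Big\},$$
where $v$ ranges over vectors of norm at most $1$ supported in one block. Then put
$$u=\frac1T\sum_{t=0}^{T-1}u_t,\qquad g(x)=\mathbb E\,u(x+\xi/d),\quad \xi\sim N(0,I).\tag{2}$$
To smooth a loss $f$, rescale $g$ and form $f\square g$.

For every partition, this construction is optimal up to an absolute constant.

**Lemma 2.** Write $R=R(\mathcal P)$. The function $g$ in (2) is a $4R$-smoothing and is $10R$-block-smooth. Moreover, $R^2/2\le S(\mathcal P)\le40R^2$.

*Proof.* The value $u_t(x)$ is the supremum of $\mathbb E[\sigma_K(x+X)-\lambda\cdot\text{energy}]$ over walks with $t$ steps of norm at most $1$. Hence $u_t$ is convex.

Cut such a walk whenever its energy since the previous cut reaches $1$. Given its past, each segment is a walk of energy at most $2$. The number of segments is at most $1+\text{energy}$. By subadditivity, $\mathbb E\sigma_K(X)\le\lambda(1+\mathbb E\,\text{energy})$, and so $\sigma_K\le u_t\le\sigma_K+\lambda$. Averaging the recursion over $t$ gives
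$$u(x+v)+u(x-v)-2u(x)\le2\lambda\|v\|^2+2\lambda/T\tag{3}$$
for admissible $v$. The same inequality holds for $g$.

Since $u$ is $G$-Lipschitz, $u\le g\le u+G/\sqrt d$. Differentiating the Gaussian density twice shows that third derivatives of $g$ along unit directions are bounded by $2Gd^2$. Apply (3) with $\|v\|=d^{-3}$. Second derivatives of $g$ along unit block directions are then at most $4\lambda+2G/d$.

Some coordinate of $K$ has width at least $G/\sqrt d$, so a one-step walk gives $R\ge G/(2\sqrt d)$. The claims about $g$ follow.

Conversely, any $L_B$-block-smooth $\epsilon$-smoothing gives $tR\le\epsilon+L_Bt^2/2$ for all $t>0$. Thus $R^2\le2\epsilon L_B$. ∎

## 4 Smoothness Analysis

### 4.1 Random Partition Case

Throughout, $C_0$ is a sufficiently large absolute constant and $\Lambda$ is any integer with $\Lambda\ge C_0\ln d$.

**Theorem 1.** Every partition $\mathcal P$ into $B$ blocks satisfies
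$$S(\mathcal P)\ge\max\{S_1,\ G^2/(8B)\}.$$
For each integer $k\ge1$, a uniformly random partition into $B$ equal blocks satisfies
$$S(\mathcal P)\le\Lambda^{18k}\,\frac{G^2}B+\Lambda^{18}B^{3/k}S_1$$
with probability at least $1-e^{-\Lambda/10}$.

For $B\ge2$, the choice $k=\lceil\sqrt{\ln B/\ln\Lambda}\rceil$ gives
$$S(\mathcal P)\le\Lambda^{18}e^{18\sqrt{\ln B\ln\Lambda}}\,(G^2/B+S_1).\tag{4}$$
The prefactor is $d^{o(1)}$ when $\Lambda=\lceil C_0\ln d\rceil$.

### 4.2 Proof for Random Partition Case

By Lemma 2, we must bound walks that know the partition. Such a walk chooses adaptively which coordinates to use, and it may reuse them many times. Lemma 3 handles reuse. Lemmas 4 and 5 handle the choice of coordinates, and Lemmas 6 and 7 handle its adaptivity.

A *unit walk* always has $\sum_tx_{tj}^2\le1$ for every coordinate $j$. The restriction $Y_A$ of a unit walk $Y$ to a set $A$ of coordinates is again a unit walk.

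In Lemmas 3–6, $g$ is any convex function that is $L_B$-block-smooth for a given partition and $L_1$-coordinate-smooth, with $L_1>0$. We fix an integer $1\le\ell\le d$ and put
$$\theta=\Lambda^{11}\big(L_B/\ell+\ell^3L_1\big).$$

The first lemma says that a walk on a random $1/\ell$ fraction of the coordinates sees only that fraction of the block curvature. We hide the selected coordinates from all Hessians along the walk at once, using the binary tree mechanism of differential privacy [15, 16].

**Lemma 3.** Let $g$ be defined on $\mathbb R^{[s]\times[\ell]}$, with $s\le d^2$, and let $\omega$ be uniform in $[\ell]^s$. Let $Y$ be a unit walk supported on $\{(i,\omega_i):i\in[s]\}$. Its rule may depend on $\omega$ and on other randomness independent of the signs. Then
$$\mathbb Eg(Y)-g(0)\le s\big(3L_B/\ell+\Lambda^2\ell^3L_1\big).$$

*Proof.* By an arbitrarily small mollification, assume $g\in C^2$. Let $\tilde g=\mathbb Eg(\cdot+\xi)$ with $\xi\sim N(0,\Lambda^2\ell^2I)$. By Lemma 1(d),
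$$g\le\tilde g\le g+\tfrac12s\Lambda^2\ell^3L_1.\tag{5}$$
Write $Y_t$ for the partial sums. Let $r$ be independent with density $1-|r|$ on $[-1,1]$. Taylor's formula gives
$$\mathbb E\tilde g(Y)-\tilde g(0)=\tfrac12\sum_t\mathbb E\,x_t^\top\nabla^2g(Z_t)x_t,\qquad Z_t=Y_{t-1}+rx_t+\xi_t.\tag{6}$$
Here each $\xi_t$ has the law of $\xi$ and is independent of the walk and of $r$. We are free to correlate the $\xi_t$ with one another.

Form an observation $O$ from the vectors $\sum_{t\in D}\eta_tx_t$, for all dyadic intervals $D\subseteq[T]$, and the vectors $rx_t$, for all $t$. Add independent $N(0,\Lambda\ell^2I)$ noise to each.

Every $Y_{t-1}+rx_t$ is a sum of at most $\Lambda$ of these vectors. Sum their noisy versions, and add fresh Gaussian noise to bring the variance to $\Lambda^2\ell^2$. Include this fresh noise in $O$. This realizes every $Z_t$ as a function of $O$.

Martingale increments are orthogonal, so each dyadic level has total second moment at most $s$. The whole signal therefore has second moment at most $\Lambda s$. Comparison with pure noise bounds the mutual information:
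$$I(\omega;O)\le\frac{\Lambda s}{2\Lambda\ell^2}=\frac s{2\ell^2}.$$
Apply Marton's inequality given $O$. It produces a uniform $\omega'$, independent of $O$, such that $\mathbb E|\{i:\omega_i\ne\omega_i'\}|\le s/\ell$.

Let $H_t$ be the block-diagonal part of $\nabla^2g(Z_t)$. Then $0\preceq H_t\preceq L_BI$, and its diagonal entries are at most $L_1$. Let $H_t[\omega']$ be its submatrix on $\{(i,\omega_i')\}$. Splitting each $x_t$ according to whether $\omega_i=\omega_i'$ gives
$$\tfrac12\sum_tx_t^\top H_tx_t\le s\max_t\|H_t[\omega']\|+L_B|\{i:\omega_i\ne\omega_i'\}|.$$

The maximum equals $\|\sum_iM_i\|$, where
$$M_i=\bigoplus_tH_t^{1/2}e_{i,\omega_i'}e_{i,\omega_i'}^\top H_t^{1/2}.$$
Given $O$, the $M_i$ are independent and have norm at most $L_1$. Their means sum to $\bigoplus_tH_t/\ell$. By the matrix Chernoff bound, the expected maximum is at most $2L_B/\ell+\Lambda L_1$. Substitute into (6) and use (5). ∎

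Now let $g$ be defined on $\mathbb R^U$ with $|U|\le d^2$. Call a nonempty $I\subseteq U$ *$\rho$-heavy* if some unit walk $Y$ satisfies
$$\mathbb Eg(\alpha Y_A)-g(0)\ge\rho\big(\alpha|A|-\Lambda|I|\big)\quad\text{for all }A\subseteq I,\ \alpha>0.\tag{7}$$

The next lemma shows that heavy sets are few. Otherwise, conditioning on a few elements of a random heavy set would make the next elements nearly independent, and Lemma 3 would apply. This conditioning device is often called pinning [17, 18].

**Lemma 4.** Let $\rho\ge\theta$. If a $\rho$-heavy set of size $m$ exists, then $\rho\le2\Lambda L_B$ and $m\ge\Lambda^5$. There are fewer than $\ell^m$ such sets.

*Proof.* Take $A=I$ and $\alpha=2\Lambda$ in (7). By Lemma 1(a), the left side is at most $\frac12\alpha^2m\min\{L_B,mL_1\}$. Hence $\rho\le2\Lambda\min\{L_B,mL_1\}$, which proves the first claims.

Suppose there are at least $\ell^m$ such sets. Choose one, $I$, uniformly, and list it in random order $v_1,\dots,v_m$. Let $h_i$ be the entropy of $v_{i+1}$ given $v_1,\dots,v_i$. By exchangeability, $h_i$ is nonincreasing. Also $h_0\le\Lambda$ and
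$$\sum_{i<m}h_i\ge\ln(\ell^mm!)\ge m(\ln(\ell m)-1).$$
Consequently $h_i\ge\ln(\ell m)-2$ for $i\le m/\Lambda$.

Put $s=\lfloor m/\Lambda^5\rfloor$. Some $i\in\{0,s,\dots,(\Lambda^4-1)s\}$ has $h_i-h_{i+s}\le\Lambda^{-3}$. Fix this $i$. Given the prefix $v_1,\dots,v_i$, the next $s$ elements have a common marginal law $\nu$. The expected divergence of their joint law from $\nu^{\otimes s}$ is
$$sh_i-(h_i+\dots+h_{i+s-1})\le s\Lambda^{-3}.$$
Marton's inequality gives $w_1,\dots,w_s$, independent with law $\nu$ given the prefix, such that $\mathbb E|\{r:w_r\ne v_{i+r}\}|\le s\Lambda^{-3/2}$.

Call $v$ *rare* if $\nu(v)\le e^3/(\ell m)$, and let $\beta$ be the $\nu$-mass of the rare elements. They contribute at most $\beta\ln(|U|/\beta)\le\beta\Lambda+1/e$ to the entropy of $\nu$. The other elements contribute at most $\ln(\ell m)-3$. Hence $\mathbb E\beta\ge0.6/\Lambda$. The set
$$A=\{v_{i+r}:\ r\in[s],\ v_{i+r}=w_r,\ w_r\text{ rare}\}\subseteq I$$
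therefore satisfies $\mathbb E|A|\ge s/(2\Lambda)$.

Choose an independent uniform $\omega\in[\ell]^s$. Fill an $s\times\ell$ array by setting $w_{r,\omega_r}=w_r$ and drawing its other entries independently from $\nu$. Given the prefix and the array, $\omega$ is still uniform. Define
$$\bar g(y)=g\Big(\alpha\sum_{(r,c):\,w_{r,c}\text{ rare}}y_{r,c}\,e_{w_{r,c}}\Big),$$
and group the positions of the array by the blocks of their entries.

The function $\bar g$ is $\alpha^2L_1$-coordinate-smooth and $\alpha^2ML_B$-block-smooth, where $M$ is the largest multiplicity of a rare entry. Given the prefix, each such multiplicity is binomial with mean at most $e^3s/m\le1$. Thus $\mathbb Ee^M\le|U|e^{e-1}$, and $\mathbb EM\le\Lambda$.

Let $Y$ witness (7) for $I$. Then $Y_A$ lifts to a unit walk on the positions $(r,\omega_r)$. Apply Lemma 3 given the prefix and the array, and average:
$$\rho\Big(\frac{\alpha s}{2\Lambda}-\Lambda m\Big)\le\alpha^2s\Lambda^2\big(L_B/\ell+\ell^3L_1\big).$$
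Since $m\le2\Lambda^5s$, the choice $\alpha=8\Lambda^7$ yields $\rho\le32\Lambda^{10}(L_B/\ell+\ell^3L_1)<\theta$. This is a contradiction. ∎

Call a set *heavy* if it is $2^p\theta$-heavy for some integer $p\ge0$. By Lemma 4, at most $\Lambda$ values of $p$ can occur. Hence there are at most $\Lambda\ell^m$ heavy sets of size $m$. They account for all gain above $\theta$ per coordinate.

**Lemma 5.** For every unit walk $Y$ supported on $I\subseteq U$, there is a set $I'\subseteq I$, empty or heavy, with
$$\mathbb Eg(Y)-g(0)\le\theta|I|+2\Lambda^2L_B|I'|.$$

*Proof.* Let $V=\mathbb Eg(Y)-g(0)$, and assume $V>\theta|I|$. Put $\rho_j=\mathbb E[\partial_jg(Y)Y_j]$ and $\Delta=\sum_j\rho_j-V$. Convexity at $Y$ gives $\Delta\ge0$ and
$$\mathbb Eg(\alpha Y_A)-g(0)\ge\alpha\sum_{j\in A}\rho_j-\Delta.\tag{8}$$

The gradient of $g$ is $|U|L_1$-Lipschitz and $\mathbb EY=0$, so $\rho_j\le|U|^2L_1$. The indices with $\rho_j\ge\theta$ therefore fall into at most $\Lambda/2$ classes $\{j:\rho\le\rho_j<2\rho\}$, with $\rho=2^p\theta$. Let $I'$ be the class with the largest sum of $\rho_j$. Then
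$$(V-\theta|I|)+\Delta=\sum_{j\in I}(\rho_j-\theta)\le\Lambda\rho|I'|.$$
By (8), $I'$ is $\rho$-heavy. Lemma 4 gives $\rho\le2\Lambda L_B$, and the claim follows. ∎

We return to $\mathbb R^d$. Let $6\le b\le d$ and $\ell=\lfloor b/6\rfloor$. Give each coordinate an independent uniform label $\pi(j)\in[b]$. Splitting the blocks of a fixed partition $\mathcal P$ by label produces a partition $\mathcal P'$.

An *epoch walk* is a unit walk for $\mathcal P'$ whose time axis is divided into fixed intervals. The steps of interval $i$ are supported on a set $I_i$ determined by the signs preceding that interval, and the sets $I_i$ are pairwise disjoint.

To control such walks, we sparsify each completed epoch, in the spirit of Maurey's empirical method. This leaves few enough histories for a union bound.

**Lemma 6.** Let $g$ be $L_B$-block-smooth for $\mathcal P$ and fixed before the labels are drawn. With probability at least $1-4e^{-\Lambda}$ over the labels, every epoch walk $X$ satisfies
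$$\mathbb Eg(X)-g(0)\le2\theta\,\mathbb E\sum_i|I_i|.$$

*Proof.* Let $U=[d]\times[b]$, with blocks $J\times\{l\}$ for $J\in\mathcal P$ and $l\in[b]$. For $z\in\mathbb R^d$, the function
$$g_z(y)=g\Big(z+\sum_{j,l}y_{j,l}e_j\Big)$$
has constants $L_B$ and $L_1$. A walk for $\mathcal P'$ lifts to a walk on $\Gamma=\{(j,\pi(j)):j\in[d]\}$.

Consider sequences $\mathbf z=(z_1,\dots,z_T)$ in $\ell\mathbb Z^d$ with $z_1=0$. Put $|\mathbf z|=\sum_i\|z_{i+1}-z_i\|_1/\ell$. Let $W(\mathbf z)$ be the largest total size of disjoint sets $I_1',\dots,I_T'\subseteq\Gamma$ such that each $I_i'$ is empty or heavy for $g_{z_i}$.

A fixed set of size $m$ lies in $\Gamma$ with probability at most $b^{-m}$. By Lemma 4,
$$\mathbb E_\pi e^{W(\mathbf z)}\le\Big(1+\sum_{m\ge\Lambda^5}\Lambda(e\ell/b)^m\Big)^T\le2.$$
At most $(2dT)^m$ sequences have $|\mathbf z|=m$. Hence $\mathbb E_\pi\sum_{\mathbf z}e^{W(\mathbf z)-\Lambda|\mathbf z|}\le4$. With the stated probability, $W(\mathbf z)\le\Lambda(|\mathbf z|+1)$ for all $\mathbf z$. A nonzero value of $W$ is at least $\Lambda^5$, so on this event
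$$W(\mathbf z)\le2\Lambda|\mathbf z|\quad\text{for all }\mathbf z.\tag{9}$$

Fix such labels and an epoch walk. Let $Y_i$ be its increment in epoch $i$, and let $\bar m=\mathbb E\sum_i|I_i|$. Round the coordinates of $Y_i$ independently and without bias to adjacent multiples of $\ell$, obtaining $\hat Y_i$. Given the walk,
$$\mathbb E\|\hat Y_i\|_1=\|Y_i\|_1,\qquad\mathbb E\|\hat Y_i-Y_i\|^2\le\ell\|Y_i\|_1.$$
Set $z_i=\sum_{i'<i}\hat Y_{i'}$, held constant after the last epoch. Since $\mathbb E\|Y_i\|_1\le\mathbb E|I_i|$, we have $\mathbb E|\mathbf z|\le\bar m/\ell$.

Given all earlier signs and roundings, apply Lemma 5 to $g_{z_i}$ and the lift of $Y_i$. Then apply Lemma 1(d) to the rounding. This gives
$$\mathbb E[g(z_{i+1})-g(z_i)]\le(\theta+\ell L_1/2)\,\mathbb E|I_i|+2\Lambda^2L_B\,\mathbb E|I_i'|.$$
The sets $I_i'$ are disjoint, so $\sum_i|I_i'|\le W(\mathbf z)$. Jensen's inequality gives $\mathbb Eg(X)\le\mathbb Eg(\sum_i\hat Y_i)$. Summing over epochs and using (9),
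$$\mathbb Eg(X)-g(0)\le\big(\theta+\ell L_1/2+4\Lambda^3L_B/\ell\big)\bar m\le2\theta\bar m.\qquad∎$$

Every walk splits into a few scaled epoch walks and a small remainder. This bounds the effect of one refinement.

**Lemma 7.** With probability at least $1-4\Lambda e^{-\Lambda}$,
$$S(\mathcal P')\le\Lambda^{16}\big(S(\mathcal P)/b+b^3S_1\big).$$

*Proof.* Put $Q=\Lambda^{11}(S(\mathcal P)/\ell+\ell^3S_1)$ and $\epsilon_p=2^p\sqrt Q$ for $0\le p\le\lceil\log_2d\rceil$. By Lemma 1(b), the infimal convolution of two suitable $\epsilon_p$-smoothings is a $2\epsilon_p$-smoothing $g_p$ with
$$L_B=2S(\mathcal P)/\epsilon_p,\qquad L_1=2S_1/\epsilon_p.$$
For this function, $\theta=2Q/\epsilon_p$. With the stated probability, Lemma 6 holds for every $g_p$.

Let $X$ be a walk for $\mathcal P'$ of energy at most $1$. Assign the entry $x_{tj}$ to level $p$ if
$$4^{-p-1}<\sum_{t'\le t}x_{t'j}^2\le4^{-p}.$$
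The unassigned entries form a walk of energy at most $1/d$. Its expected $\sigma_K$-value is at most $G/\sqrt d\le3\sqrt{S_1}$, by Lemma 1(a,c).

The entries of level $p$, multiplied by $2^p$, form a unit walk. Let $t_j$ be the first time the displayed sum exceeds $4^{-p-1}$. At most $4^{p+1}$ coordinates have such a time. For each of them, use binary expansion to split $\{t_j,\dots,T\}$ into dyadic intervals of distinct lengths. Let $X^{p,q}$ collect the scaled level-$p$ entries of each coordinate $j$ that fall in its interval of length $2^q$.

Then $X^{p,q}$ is an epoch walk whose epochs are the dyadic intervals of length $2^q$. Indeed, each coordinate is assigned to at most one epoch. That epoch starts no earlier than $t_j$, and the event $t_j=t$ is determined by the signs before time $t$. Lemma 6 gives
$$\mathbb E\sigma_K(X^{p,q})\le2\epsilon_p+\frac{4Q}{\epsilon_p}4^{p+1}=18\cdot2^p\sqrt Q.$$

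Apart from the unassigned entries, $X=\sum_{p,q}2^{-p}X^{p,q}$, with at most $\Lambda^2$ terms. Subadditivity gives $R(\mathcal P')\le21\Lambda^2\sqrt Q$. Conclude with Lemma 2 and $\ell\ge b/12$. ∎

*Proof of Theorem 1.* The lower bound follows from Lemma 1(a,c).

For the upper bound, let $b=\lfloor B^{1/k}\rfloor$. If $b<2\Lambda^{16}$, then $B\le\Lambda^{17k}$, and the bound $S(\mathcal P)\le G^2/2$ suffices.

Otherwise $k\le\Lambda$. Start from one block and apply Lemma 7 $k$ times. Except with probability $4\Lambda^2e^{-\Lambda}$, the resulting partition $\mathcal P_k$ satisfies
$$S(\mathcal P_k)\le(2\Lambda^{16})^k\,G^2/B+2\Lambda^{16}B^{3/k}S_1.$$

Each coordinate now has an independent uniform label among $b^k\le B$ possibilities. Sort the coordinates by label, break ties randomly, and cut the list into runs of length $\Omega$. These runs form a uniformly random partition $\mathcal P$ into equal blocks.

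A run meeting more than $\Lambda$ label classes contains $\Lambda-1$ consecutive classes in full. The total size of any such fixed classes is binomial with mean at least $(\Lambda-1)\Omega$. By the Chernoff and union bounds, such a run exists with probability at most $de^{-(\Lambda-1)/8}$. Otherwise Lemma 1(a) gives $S(\mathcal P)\le\Lambda S(\mathcal P_k)$, as required. The total failure probability is at most $e^{-\Lambda/10}$. ∎

### 4.3 Solving Non-smooth Problems

It remains to evaluate $S_1$. Two standard arguments suffice: covers from mistake bounds [19] and Dudley's chaining.

**Corollary 1.** The minimum of $S(\mathcal P)$ over partitions into $B$ equal blocks is within a factor $d^{o(1)}$ of $G^2/B+\mathcal E(K)$, uniformly in $K$ and $B$.

*Proof.* By Theorem 1, it is enough to prove
$$\frac{\mathcal E(K)}{2\ln(2d+1)}\le S_1\le O(\ln^2d)\,\mathcal E(K).$$

Let $g$ be a $1$-coordinate-smooth $\epsilon$-smoothing, and let $a\in K$. The function $g(x)-\langle a,x\rangle$ is nonnegative and is at most $\epsilon$ at $0$. Start at $0$. While $\|\nabla g(x)-a\|_\infty>r$, a step of length $r$ in one coordinate lowers this function by at least $r^2/2$. The process stops within $2\epsilon/r^2$ steps. The possible final gradients cover $K$, so $N_\infty(K,r)\le(2d+1)^{2\epsilon/r^2}$. This proves the left inequality.

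For the right inequality, let $X$ be a coordinate walk of energy at most $1$. Then $\mathbb Ee^{\langle w,X\rangle}\le e^{\|w\|_\infty^2/2}$ for all $w$. Let $r_0$ be the $\ell_\infty$-diameter of $K$. Since $N_\infty(K,r_0/3)\ge2$, we have $r_0=O(\sqrt{\mathcal E(K)})$.

Approximate each $a\in K$ successively in minimal covers of radii $r_i=2^{-i}r_0$, for $i\le\lceil\log_2d\rceil$, starting from $\{0\}$. The differences at stage $i$ have $\ell_\infty$-norm at most $3r_i$ and number at most $N_\infty(K,r_i)^2$. Their expected largest inner product with $X$ is at most $6\sqrt{\mathcal E(K)}$. The final remainder contributes at most $(r_0/d)\mathbb E\|X\|_1\le r_0$. Apply Lemma 2. ∎

If $K$ is the convex hull of $N$ sign vectors, softmax gives $S_1\le\ln N$. Also $\mathcal E(K)\ge\frac14\ln N$, because a ball of radius $1/2$ contains at most one vertex. This gives the last two rows of Table 1.

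**Corollary 2.** In (1), suppose each $f_i$ has subgradients in a compact convex set $K_i$ with diameter at most $G$ and $\mathcal E(K_i)\le\mathcal E$. Suppose $P$ is $\mu$-strongly convex and the initial gap is at most $\epsilon_0$. With probability at least $1-1/d$ over one random partition, any HOOD solver reaches expected gap $\epsilon$ at cost
$$\sum_{0\le t<\lceil\log_2(\epsilon_0/\epsilon)\rceil}\mathbf{Time}\Big(O\big(2^tG^2/\epsilon_0\big),\ 2^t\bar S/\epsilon_0,\ \mu\Big),\qquad\bar S=(nd)^{o(1)}\Big(\frac{G^2}B+\mathcal E\Big).$$
The cost is measured with oracle access to the smoothed components.

*Proof.* Take $\Lambda=\lceil C_0\ln(nd)\rceil$, so that (4) holds for all $K_i$ at once with the stated probability. At stage $t$, put $\delta=\epsilon_0/2^t$. By Lemma 1(b,c), each $f_i$ has an upper approximation with error $\delta/5$ and both displayed constants. If the expected gap is at most $\delta$, one call leaves expected gap at most $(\delta+\delta/5)/4+\delta/5=\delta/2$. ∎

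For example, APCG [20] has the HOOD property with $O(B+B\sqrt{L_B/\mu})$ block gradients of the average loss. Apart from $O(B\ln(\epsilon_0/\epsilon))$, it then uses
$$(nd)^{o(1)}\,\frac{G\sqrt B+B\sqrt{\mathcal E}}{\sqrt{\mu\epsilon}}$$
smoothed block gradients. The Moreau envelope gives $O(GB/\sqrt{\mu\epsilon})$. The bound for ADSG in [1] depends on $L+L_B$, so it does not reflect this gain.

## 5 Examples

### 5.1 A Smooth Function That Cannot Be Paved

Theorem 1 cannot be proved by paving an arbitrary function with small coordinate and global smoothness constants.

**Proposition 1.** There is a convex function with $L_1\le2$ and $L\le2\Omega+3$ that has $L_B\ge\Omega$ for every partition into blocks of size $\Omega$.

*Proof.* Let $\chi(t)=\int_0^t\min\{1,\max\{0,r\}\}\,dr$ and
$$g(x)=\chi\Big(\sum_j\chi(x_j)-\Omega\Big).$$
This function is convex with Lipschitz gradient. Almost everywhere, its Hessian is a diagonal matrix with entries in $[0,1]$, plus the term $ww^\top$ when $\Omega<\sum_j\chi(x_j)<\Omega+1$. Here $w_j=\chi'(x_j)$. The bound $w_j^2\le\min\{1,2\chi(x_j)\}$ gives the claims about $L_1$ and $L$.

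For any $J$ of size $\Omega$, the second derivative along $\mathbf 1_J/\sqrt\Omega$ at $(\frac32+\frac1{2\Omega})\mathbf 1_J$ equals $\Omega$. ∎

When $B=\Omega$, this function has $L_1+L/B\le7$ but $L_B\ge\sqrt d$.

### 5.2 Maximum of Linear Functions

Let $d$ be a large power of $4$, and let $B=\sqrt d$. Start with the rows of a Hadamard matrix and their negatives. Extend them greedily to a set $\mathcal A$ of $2^{\sqrt d}$ sign vectors with pairwise Hamming distance at least $d/4$. This is possible because a Hamming ball of radius $d/4$ has at most $2^{0.82d}$ points.

Let $K=\operatorname{conv}\mathcal A$. We measure the error $\epsilon$ of an approximation $g$ by the oscillation of $g-\sigma_K$.

**Proposition 2.** A random partition has $S(\mathcal P)\le d^{1/2+o(1)}$ with high probability. There is an absolute $c>0$ such that, for every partition into $B$ blocks:

- softmax and every Moreau envelope, in any positive definite metric, have $\epsilon L_B\ge cd$;
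- isotropic Gaussian smoothing has $\epsilon L_B\ge cd^{3/4}$.

*Proof.* The first claim follows from (4), since $G^2\le4d$ and $S_1\le\sqrt d$.

*Moreau envelope.* Let $g(x)=\max_{a\in K}\{\langle a,x\rangle-\frac12a^\top M^{-1}a\}$. Near $0$ this equals $\frac12x^\top Mx$, so $M_{jj}\le L_B$ for all $j$. Along a ray exposing a vertex $a$, the difference $\sigma_K-g$ tends to $\frac12a^\top M^{-1}a$. Averaging over the Hadamard rows gives
$$\epsilon\ge\tfrac12\operatorname{tr}M^{-1}\ge\tfrac12\sum_j1/M_{jj}\ge d/(2L_B).$$

For the other two smoothings, $g-\sigma_K\to0$ along a ray exposing a vertex, so $\epsilon\ge g(0)$. Fix an edge $[a,a']$ of $K$, and put $w=a-a'$. Then $\|w\|^2\ge d$. Along a ray exposing this edge, the translates of $g$ converge, up to constants, to the smoothing of $\max\{\langle a,\cdot\rangle,\langle a',\cdot\rangle\}$. Block smoothness passes to this limit.

*Softmax.* At temperature $\tau$, the limit has Hessian $ww^\top/(4\tau)$ at $0$. Thus $L_B\ge d/(4\tau B)$, while $g(0)=\tau\sqrt d\ln2$.

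*Gaussian smoothing.* With standard deviation $\tau$, the limit has Hessian $ww^\top/(\sqrt{2\pi}\tau\|w\|)$ at $0$. Thus $L_B\ge1/(\sqrt{2\pi}\tau)$. Sudakov's inequality bounds the Gaussian width of $N$ points at mutual distance at least $r$ from below by a constant times $r\sqrt{\ln N}$. Hence $g(0)$ is at least a constant times $\tau d^{3/4}$. ∎

## 6 Conclusion

Up to a subpolynomial factor, the best block smoothing for functions with subgradients in $K$ is determined by the diameter and the $\ell_\infty$-entropy of $K$. A random partition attains it. It remains open whether the factor can be made polylogarithmic for random partitions, or constant for the best partition as it is for matrices. We also leave open when such smoothings can be evaluated efficiently.
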